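\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\overline{x}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bU}{\mathbf{U}}

\title{A Sharp Computational Threshold\\ for Weakly Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The proximal point method is known to converge linearly on $(\rho,\gamma)$-weakly quasar-convex functions whose quadratic growth constant $\mu$ exceeds $\rho$. We show that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can relax this condition by a constant factor, even if it reads the coefficients of the objective. Fix rational $\rho,\gamma,\mu$, and consider quadratic functions on the unit cube that are $(\rho,\gamma)$-weakly quasar-convex and have global quadratic growth with constant $\mu$. If $\rho\le\mu$, they can be minimized in polynomial time. If $\rho>\mu$, it is NP-hard under randomized reductions to decide whether the origin is the minimizer, and to reduce the error of the origin by any fixed factor. The same hardness holds for unconstrained polynomials of unbounded degree. With semidefinite constraints, the decision problem in dimension $n$ is hard already for $\rho\le(1+n^{-c})\mu$, where $c>0$ is a constant. The reductions do not use the PCP theorem.

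\medskip
\noindent{\small\emph{Keywords}: Nonconvex optimization; Weak quasar-convexity; Quadratic growth; Quadratic programming; NP-hardness.}

\medskip
\noindent{\bf Mathematics Subject Classification: 90C26, 90C20, 90C60, 68Q17.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Global guarantees in nonconvex optimization rest on structural conditions such as weak convexity and quasar-convexity \cite{HMR,HSS}. Khademi and Lara \cite{KL} recently merged these two conditions into the class of $(\rho,\gamma)$-weakly quasar-convex functions. Their convergence theory needs one more hypothesis: the objective must grow quadratically around its minimizer, with a constant $\mu>\rho$. The proximal point method then converges linearly from the sublevel set where growth holds \cite[Theorem~26]{KL}. When growth is global, a small proximal residual also certifies near-optimality \cite[Proposition~31]{KL}. The same inequality $\mu>\rho$ underlies the results of Liao, Ding and Zheng \cite{LDZ} for weakly convex functions.

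We ask how far this inequality can be relaxed. A spurious local minimizer stops the proximal point method, but need not stop other algorithms. Oracle lower bounds, such as those for quasar-convex and Polyak--\L ojasiewicz functions \cite{HSS,YFL}, do not apply to an algorithm that is given a formula for the objective. For a quadratic program one can solve linear or semidefinite relaxations, and one might hope that these recover a unique, well-separated minimizer whenever, say, $\rho\le2\mu$.

The closest earlier lower bounds concern quadratic programming without a growth assumption. The problem is NP-hard with one negative eigenvalue \cite{PV}, its optimal value is hard to approximate \cite{BR,FK,Br}, and even local minimizers are hard to find \cite{AZ}. Questions of uniqueness are treated in \cite{PJ}. These results do not control $\mu/\rho$, which a single distant, nearly optimal point makes small. Strong PCPs \cite{GS,Pa} have a discrete analogue of growth, since they reject a proof with probability proportional to its distance from a correct one. To locate a threshold, however, one needs the best constant of proportionality. On the algorithmic side, cutting planes minimize star-convex and quasar-convex functions in polynomial time \cite{LV,AFSZ}. We know of no earlier NP-hardness result with $\rho/\mu$ close to one.

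Our contributions are the following. First, for every fixed $\varepsilon>0$, we turn a Boolean formula into a $2$-weakly convex quadratic function on the unit cube. If the formula is unsatisfiable, the minimizer is the origin and $\mu=3$. If it has exactly one solution, the minimizer is another vertex and $\mu=2(1-\varepsilon)$. We obtain the same alternative for unconstrained polynomials, whose degree grows with the formula. Second, with semidefinite constraints, we make the size of the construction polynomial in $1/\varepsilon$. Finally, we give a polynomial-time algorithm on the cube for $\rho\le(1+O(\ln n/n))\mu$, assuming global growth and known parameters. Thus, for fixed parameters and unless $\mathrm{NP}=\mathrm{RP}$, box-constrained quadratic programs in this class are tractable exactly when $\rho\le\mu$. Above the threshold, optimality does not even have short certificates, unless the polynomial hierarchy collapses.

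The construction combines classical tools: low-degree extensions \cite{BFLS}, local distributions as variables \cite{SA,BR}, and a concave penalty for integrality \cite{Ra}. The new step is a quadratic form whose kernel contains the encoded solution, while the nonnegative vectors in that kernel are spread thinly over all other coordinates (Proposition~\ref{prop:form}). Gap reductions that avoid the PCP theorem were obtained by different means, for sparse vector problems, in \cite{BGLR}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hard} constructs the hard functions. Section~\ref{sec:threshold} gives the algorithm and derives the threshold, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. A function given on a convex subset of $\R^n$ is extended by $+\infty$. A proper function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex.

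Let $\ox$ be a minimizer of $h$, and let $\rho\ge0$, $\gamma\in\,]0,1]$ and $\mu>0$. Following \cite{KL}, $h$ is \emph{$(\rho,\gamma)$-weakly quasar-convex} with respect to $\ox$ if, for all $x$ in its domain and all $\lambda\in[0,1]$,
\begin{equation}\label{eq:wqc}
h(\lambda\ox+(1-\lambda)x)\le\gamma\lambda h(\ox)+(1-\gamma\lambda)h(x)+\tfrac{\gamma\rho}{2}\lambda\Big(1-\tfrac{\lambda}{2-\gamma}\Big)\|x-\ox\|^2 .
\end{equation}
It has \emph{$\mu$-quadratic growth} at $\ox$ if
\begin{equation}\label{eq:qg}
h(x)-h(\ox)\ge\tfrac\mu2\|x-\ox\|^2,\quad\forall x\in\R^n .
\end{equation}
We denote by $\cW(\rho,\gamma,\mu)$ the class of functions satisfying \eqref{eq:wqc} and \eqref{eq:qg}. Condition \eqref{eq:qg} makes $\ox$ unique. It implies the local growth condition of \cite{KL} on every sublevel set, so our lower bounds also hold in that setting.

\begin{lemma}\label{lem:incl}
If $h$ is $\rho_0$-weakly convex, has $\mu$-quadratic growth, and $\rho_0\le\gamma\rho+(1-\gamma)\mu$, then $h\in\cW(\rho,\gamma,\mu)$.
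\end{lemma}

\begin{proof}
Assume $h(\ox)=0$, and write $1-\lambda=(1-\gamma\lambda)-(1-\gamma)\lambda$. Weak convexity and \eqref{eq:qg} give
\[
h(\lambda\ox+(1-\lambda)x)\le(1-\gamma\lambda)h(x)+\tfrac\lambda2\big[\rho_0(1-\lambda)-(1-\gamma)\mu\big]\|x-\ox\|^2 .
\]
The bracket is at most $\gamma\rho(1-\lambda)\le\gamma\rho(1-\frac{\lambda}{2-\gamma})$.
\end{proof}

Running times refer to the Turing model. Polynomials are given by their rational coefficients, with exponents in unary. A \emph{box-constrained quadratic} is a polynomial of degree at most two restricted to $[0,1]^n$. A \emph{formula of size $N$} is a conjunction of at most $N$ clauses in at most $N$ variables, each clause having one to three literals. We may always assume that $N$ is large.

We use the theorem of Valiant and Vazirani \cite{VV} in the following form. There is a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable formulas, and sends a satisfiable formula of size $N$, with probability $\Omega(1/N)$, to a formula with exactly one solution. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no bounded-error polynomial-time algorithm distinguishes formulas with no solution from formulas with exactly one.

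\section{Hard Weakly Quasar-Convex Functions}\label{sec:hard}

Throughout this section, $F$ is a formula of size $N$. Our constructions accept any $F$, and we analyze them when $F$ has at most one solution.

\subsection{Encoding the Formula}

Let $m\ge3$ be the least integer with $m^m\ge N$. Let $\F$ be a field of characteristic two with $q$ elements, where $100m^2\le q<200m^2$, and set $\Omega:=\F^m$. Then $|\Omega|\le m^{7m}=N^{O(1)}$. Fix $H\subset\F$ with $|H|=m$, and identify the variables of $F$ with distinct points of $H^m$. A \emph{line} is an axis-parallel line of $\Omega$. A \emph{block} is a single point, a line, or the set of variables of a clause.

For $U\subseteq\Omega$, an assignment $a:U\to\F$ is \emph{admissible} if:
\begin{itemize}
\item[$(i)$] it takes values in $\{0,1\}$ at the variables in $U$, and vanishes at the other points of $U\cap H^m$;
\item[$(ii)$] on every line contained in $U$, it is a polynomial of degree less than $m$;
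\item[$(iii)$] it satisfies every clause whose variables all lie in $U$.
\end{itemize}
Let $\Sigma_U$ be the set of admissible assignments on $U$. Restrictions of admissible assignments are admissible, and an assignment on $\Omega$ is admissible as soon as it is admissible on every block. By interpolation along each axis in turn, $\Sigma_\Omega$ is in bijection with the solutions of $F$. Moreover, $|\Sigma_B|\le|\Omega|$ for every block $B$.

For $z\in\R^{\Sigma_U}$ and $V\subseteq U$, the marginal $z|_V\in\R^{\Sigma_V}$ is given by $z|_V(b):=\sum_{a|_V=b}z(a)$. We write $p$ for $\{p\}$, and $\E_p$ for the average over $p\in\Omega$.

The first lemma says that nearly consistent local weights either reveal a solution or are fractional on average.

\begin{lemma}[Rounding]\label{lem:round}
Let $s,\delta\ge0$. For every block $B$, let $z_B\in\R_+^{\Sigma_B}$ satisfy
\begin{equation}\label{eq:local}
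\big|\|z_B\|_1-s\big|\le\delta\qquad\text{and}\qquad\big\|z_B|_p-z_p\big\|_1\le\delta,\quad\forall p\in B .
\end{equation}
If no $\sigma\in\Sigma_\Omega$ has $z_p(\sigma(p))>0$ for all $p\in\Omega$, then
\[
\E_p\|z_p\|^2\le\tfrac9{10}s^2+(201m\delta)^2 .
\]
\end{lemma}

\begin{proof}
If $s\le200m\delta$, the claim follows from $\|z_p\|\le s+\delta$. Otherwise, after rescaling, $s=1$ and $\delta<1/(200m)$. We suppose that $\E_p\|z_p\|^2>\frac9{10}$ and construct a forbidden $\sigma$.

For $z\ge0$, put
\[
\Delta(z):=\|z\|_1^2-\|z\|^2=\sum_{a\ne a'}z(a)z(a').
\]
Then $|\Delta(z)-\Delta(z')|\le\|z-z'\|_1(\|z\|_1+\|z'\|_1)$, so $|\Delta(z_B|_p)-\Delta(z_p)|\le3\delta$ for $p\in B$.

Let $L$ be a line. Taking a marginal does not increase $\Delta$. Two distinct elements of $\Sigma_L$ agree at fewer than $m$ of the $q$ points of $L$, so the average of $\Delta(z_L|_{p'})$ over $p'\in L$ is at least $(1-m/q)\Delta(z_L)$. Since $\Delta(z_L)\le2$, we obtain
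\begin{equation}\label{eq:line}
\Delta(z_p)-3\delta\ \le\ \Delta(z_L)\ \le\ \frac1q\sum_{p'\in L}\Delta(z_{p'})+\frac{2m}q+3\delta,\qquad\forall p\in L .
\end{equation}
Here $2m/q+6\delta\le1/(20m)$. Applying \eqref{eq:line} along the $m$ axes successively gives, for every $p\in\Omega$,
\[
\Delta(z_p)\le\E_{p'}\Delta(z_{p'})+\tfrac1{20}<(1+\delta)^2-\tfrac9{10}+\tfrac1{20}<0.16 .
\]
By \eqref{eq:line} again, $\Delta(z_L)<0.18$ for every line $L$. Now $\Delta(z)\ge\|z\|_1(\|z\|_1-\max_az(a))$. Thus each $z_p$ and each $z_L$ has mass less than $\frac15$ outside its largest entry.

Let $\sigma(p)$ be the value with the largest weight in $z_p$. For every block $B$ and $p\in B$, the assignments with $a(p)\ne\sigma(p)$ have $z_B$-mass less than $\frac15+\delta$. If $B$ is a line, its heaviest assignment has mass greater than $\frac45-\delta$, and therefore equals $\sigma|_B$. Every other block has at most three points and $3(\frac15+\delta)<1-\delta$, so some element of $\Sigma_B$ equals $\sigma|_B$. Hence $\sigma\in\Sigma_\Omega$, and $z_p(\sigma(p))>0$ for all $p$.
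\end{proof}

\subsection{The Quadratic Form}

We now apply Lemma~\ref{lem:round} repeatedly, each time conditionally on a partial assignment that already contains a mistake.

\begin{proposition}\label{prop:form}
Let $1/\eta\ge2$ be an integer. In time $N^{O(\ln(1/\eta))}$ one can compute $n$ and a positive semidefinite quadratic form $Q$ on $\R^n$ with the following property. If $F$ has at most one solution, then there is a set $J\subseteq\{1,\dots,n\}$, empty if and only if $F$ is unsatisfiable, whose indicator vector satisfies $Q(\mathbf 1_J)=0$, and such that
\begin{equation}\label{eq:flat}
\sum_{i\notin J}x_i^2\ \le\ \eta\sum_{i\notin J}x_i+Q(x),\qquad\forall x\in[0,1]^n .
\end{equation}
The numerators and denominators of the coefficients of $Q$ are bounded by $N^{O(\ln(1/\eta))}$.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $k$ be the least positive integer with $4k(\frac9{10})^{k-1}\le\eta$, so that $k=O(\ln(1/\eta))$. Let $\cU$ be the family of nonempty unions of at most $k$ blocks. For $U\in\cU$ we have $|\Sigma_U|\le|\Omega|^k$, and all these sets can be listed in time $N^{O(k)}$. Let $\bU:=\{p_1,\dots,p_k\}$, where the $p_i$ are independent uniform points of $\Omega$. Define the integers
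\[
M:=4|\cU||\Omega|^k/\eta,\qquad\omega_U:=1+M\Pr[\bU=U],\qquad K:=10^6km^2q^kM+16|\cU||\Omega|^2 .
\]
The coordinates of $x$ are indexed by the triples $(U,a,j)$ with $U\in\cU$, $a\in\Sigma_U$ and $1\le j\le\omega_U$. Let $y_U(a)$ be the average of $x_{U,a,j}$ over $j$, and set
\begin{equation}\label{eq:Q}
Q(x):=\sum_{U,a,j}\big(x_{U,a,j}-y_U(a)\big)^2+K|\Omega|^k\sum_{\substack{U,V\in\cU\\V\subseteq U}}\big\|y_U|_V-y_V\big\|^2 .
\end{equation}
The bounds on the running time and the coefficients follow from these formulas.

Assume $|\Sigma_\Omega|\le1$. Call $a\in\Sigma_U$ \emph{wrong} if it is not the restriction of an element of $\Sigma_\Omega$. By uniqueness, $a$ is wrong if and only if it is wrong at some point of $U$. Let $J$ consist of the triples $(U,a,j)$ for which $a$ is not wrong. Then $Q(\mathbf 1_J)=0$, and $J=\emptyset$ exactly when $\Sigma_\Omega=\emptyset$.

\smallskip
\emph{First estimates.} Fix $x\in[0,1]^n$. Let $\delta$ be the maximum of $\|y_U|_V-y_V\|_1$ over all $V\subseteq U$ in $\cU$. By the Cauchy--Schwarz inequality, the second term of \eqref{eq:Q} is at least $K\delta^2$. Put
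\[
e_U:=\sum_{a\text{ wrong}}y_U(a),\qquad W_U:=\sum_{a\text{ wrong}}y_U(a)^2,\qquad e:=\E\,e_{\bU}.
\]
We have $W_U\le\min\{e_U,e_U^2\}$. Thus $e_U\le u+v$ with $u,v\ge0$ implies $W_U\le2u+4v^2$, as one sees by separating the cases $v\le u$ and $v>u$. The pointwise description of wrong assignments gives
\[
e_{p_1}\le e_{\bU}+\delta\qquad\text{and}\qquad e_U\le\sum_{p\in U}(e_p+\delta)\le|\Omega|(e+2\delta).
\]
Consequently,
\begin{equation}\label{eq:crude}
\E_pW_p\le2e+4\delta^2\qquad\text{and}\qquad W_U\le2|\Omega|e+16|\Omega|^2\delta^2,\quad\forall U\in\cU .
\end{equation}

\smallskip
\emph{Conditioning.} Let $S$ be a set of between $1$ and $k-1$ points, and let $b\in\Sigma_S$ be wrong. For every block $B$ and $a\in\Sigma_B$, define
\begin{equation}\label{eq:cond}
z_B(a):=y_{S\cup B}(b\cup a),
\end{equation}
where the value is zero unless $b\cup a$ is a well-defined admissible assignment. The inclusions $S\subseteq S\cup B$ and $S\cup p\subseteq S\cup B$ show that \eqref{eq:local} holds with $s=y_S(b)$. For $p\in S$, the vector $z_p$ is supported on $b(p)$. Since $b$ is wrong, Lemma~\ref{lem:round} applies and yields
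\begin{equation}\label{eq:step}
\E_p\sum_{a\in\Sigma_{S\cup p},\ a|_S=b}y_{S\cup p}(a)^2\le\tfrac9{10}\,y_S(b)^2+(201m\delta)^2 .
\end{equation}
Let $T_j$ be the expected sum of $y_{\{p_1,\dots,p_j\}}(a)^2$ over the assignments $a$ that are wrong at $p_1$. Summing \eqref{eq:step} over at most $q^k$ assignments $b$, we get
\[
T_{j+1}\le\tfrac9{10}T_j+q^k(201m\delta)^2,\qquad1\le j<k .
\]
Also $T_1\le2e+4\delta^2$ by \eqref{eq:crude}. A wrong assignment on $\bU$ is wrong at one of $p_1,\dots,p_k$, so by symmetry
\begin{equation}\label{eq:fine}
\E\,W_{\bU}\le kT_k\le\tfrac\eta2e+10^6km^2q^k\delta^2 .
\end{equation}

\smallskip
\emph{Conclusion.} By \eqref{eq:crude}, \eqref{eq:fine} and $2|\cU||\Omega|\le\eta M/2$,
\[
\sum_U\omega_UW_U=\sum_UW_U+M\,\E\,W_{\bU}\le\eta Me+K\delta^2\le\eta\sum_U\omega_Ue_U+K\delta^2 .
\]
Finally, $\sum_U\omega_Ue_U=\sum_{i\notin J}x_i$, while $\sum_{i\notin J}x_i^2$ exceeds $\sum_U\omega_UW_U$ by at most the first term of \eqref{eq:Q}. This proves \eqref{eq:flat}.
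\end{proof}

\subsection{Quadratic Programs and Polynomials}

Adding a separable term to $Q$ produces the main examples.

\begin{theorem}[Hard Instances near $\rho=\mu$]\label{thm:main}
Let $1/\varepsilon\ge2$ be an integer. In time $N^{O(\ln(1/\varepsilon))}$ one can compute a $2$-weakly convex box-constrained quadratic $h$, with $h(0)=0$ and a strict local minimizer at the origin, such that:
\begin{itemize}
\item[$(a)$] if $F$ is unsatisfiable, then $h$ has $3$-quadratic growth at $\ox=0$;
\item[$(b)$] if $F$ has exactly one solution, then $h$ has $2(1-\varepsilon)$-quadratic growth at a point $\ox\in\{0,1\}^n\setminus\{0\}$.
\end{itemize}
The same statement holds with a polynomial $h:\R^n\to\R$ in place of the box-constrained quadratic.
\end{theorem}

\begin{proof}
Set $\theta:=\varepsilon/3$ and $\eta:=\theta/6$. Take $Q$ and $J$ from Proposition~\ref{prop:form}, and let $\ox:=\mathbf 1_J$.

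\smallskip
\emph{The quadratic.} On $[0,1]^n$, define
\[
h(x):=\sum_{i=1}^nx_i(\theta-x_i)+6Q(x).
\]
This function is $2$-weakly convex, and it is positive at every $x\ne0$ whose coordinates are less than $\theta$. For $t\in[0,1]$,
\[
t(\theta-t)-(\theta-1)=(1-t)(1+t-\theta)\ge(1-\theta)(1-t)^2 .
\]
Using this for $i\in J$, and \eqref{eq:flat} for the other coordinates, we find
\begin{equation}\label{eq:growth}
h(x)-h(\ox)\ge(1-\theta)\sum_{i\in J}(1-x_i)^2+5\sum_{i\notin J}x_i^2 ,
\end{equation}
which gives $(a)$ and $(b)$.

\smallskip
\emph{The polynomial.} Let $\tau$ be the trace of $Q$, and let $D$ be the least even integer for which $\Lambda:=\theta D/4-1$ is at least $6\tau+4/\theta$. Then $D\le N^{O(\ln(1/\varepsilon))}$ and $2/D\le\theta$. Define
\[
\psi(t):=t+\frac{(1-t)^D-1}{D},\qquad\varphi(t):=\theta\psi(t)+\frac{2-\theta}{D}t^D-t^2,\qquad h(x):=\sum_{i=1}^n\varphi(x_i)+6Q(x).
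\]
Since $\psi$ and $t^D$ are convex, $h$ is $2$-weakly convex. Direct expansion gives $\varphi(0)=0$ and
\begin{equation}\label{eq:mirror}
\varphi(1-s)-\varphi(1)=(2-\theta)\psi(s)+\tfrac\theta Ds^D-s^2 .
\end{equation}
We have $\psi(t)\ge t-1/D\ge t/2$ for $t\ge2/D$. Moreover, $\psi(t)/t^2=\int_0^1(1-u)\psi''(ut)\,du$ is nonincreasing on $]-\infty,1]$, because $\psi''$ is. Comparison with the points $2/D$ and $1$ shows that
\begin{equation}\label{eq:psi}
\psi(t)\ge\tfrac D4t^2\quad\text{for }t\le\tfrac2D,\qquad\psi(t)\ge\big(1-\tfrac1D\big)t^2\quad\text{for }t\le1 .
\end{equation}
Put $\tilde t:=0$ if $t\le2/D$, and $\tilde t:=\min\{t,1\}$ otherwise. These bounds on $\psi$, together with \eqref{eq:mirror}, give for every $t\in\R$
\[
\varphi(t)\ge\varphi(\tilde t)+\Lambda(t-\tilde t)^2,\qquad
\varphi(\tilde t)\ge3\eta\tilde t-\tilde t^2,\qquad
\varphi(\tilde t)-\varphi(1)\ge(1-2\theta)(1-\tilde t)^2 .
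\]
The first inequality shows that the origin is a strict local minimizer.

Apply $t\mapsto\tilde t$ to each coordinate of $x\in\R^n$ to obtain $\tilde x\in[0,1]^n$. Since $Q$ is positive semidefinite, $6Q(x)\ge3Q(\tilde x)-6\tau\|x-\tilde x\|^2$. The three inequalities above and \eqref{eq:flat} at $\tilde x$ now give
\[
h(x)-h(\ox)\ge c\|\tilde x-\ox\|^2+\tfrac4\theta\|x-\tilde x\|^2\ge\frac{c}{1+c\theta/4}\|x-\ox\|^2\ge(c-\theta)\|x-\ox\|^2,
\]
where $c=2$ if $J=\emptyset$, and $c=1-2\theta$ otherwise. This proves $(a)$ and $(b)$.
\end{proof}

\subsection{Semidefinite Constraints}

The running time above is not polynomial in $1/\varepsilon$, because the points $p_1,\dots,p_k$ are independent. Semidefinite constraints allow us to replace them by a walk on an expander. We adapt the usual spectral proof of the hitting property of such walks \cite{AKS}, applying it to the entrywise square of a moment matrix, in the spirit of \cite{BRS}.

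We need the following fact \cite{Al}. There is a constant $d$ such that, on every sufficiently large finite set, one can construct in polynomial time a $d$-regular graph whose transition matrix has norm at most $\frac1{100}$ on the vectors of mean zero.

\begin{theorem}[Polynomial Dependence on $\varepsilon$]\label{thm:sdp}
Let $1/\varepsilon\ge2$ be an integer. In time $(N/\varepsilon)^{O(1)}$ one can compute a set $\mathcal K\subseteq[0,1]^n$, containing the origin and defined within the cube by linear equations and linear matrix inequalities, such that $h(x)=\sum_ix_i(\frac\varepsilon3-x_i)$ on $\mathcal K$ has properties $(a)$ and $(b)$ of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $\eta:=\varepsilon/18$. By the derivation of \eqref{eq:growth}, it suffices to obtain a set $J$, empty exactly when $F$ is unsatisfiable, such that $\mathbf 1_J\in\mathcal K$ and \eqref{eq:flat} holds on $\mathcal K$ with $Q=0$.

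\smallskip
\emph{Construction.} A \emph{probe} is a pair $g=(p,\chi)$, where $p\in\Omega$ and $\chi:\F\to\F_2$ is one of the $q$ additive maps. Let $\Gamma$ be the set of probes. An assignment on a subset of $\Omega\cup\Gamma$ is admissible if its part on $\Omega$ is admissible, its values on $\Gamma$ lie in $\F_2$, and $a(p,\chi)=\chi(a(p))$ whenever both sides are defined. Each element of $\Sigma_\Omega$ extends uniquely to $\Omega\cup\Gamma$, and wrong assignments are defined using this extension.

Place the expander on $\Gamma$, with transition matrix $P$. Choose an even $k=O(\ln(N/\eta))$ such that
\begin{equation}\label{eq:k}
4k|\Gamma|(0.99)^{k/2-1}\le\eta .
\end{equation}
A \emph{walk} has at most $k$ vertices and may be empty. We use the same letter for a walk and its vertex set. Let $\cU$ consist of the nonempty unions of at most three sets, each of which is a block, a pair $\{p,(p,\chi)\}$, or a walk. Let $\bU$ be the vertex set of a stationary random walk with $k$ vertices, and set $M:=4|\cU||\Gamma|d^k/\eta$. Define $\omega_U$, $x$, $y$, $J$, $e_U$, $W_U$ and $e$ as in Proposition~\ref{prop:form}.

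For $g\in\Gamma$ and $t\in\F_2$, form the symmetric matrix
\[
Y_{g,t}\big[(w,a),(w',a')\big]:=y_{w\cup w'\cup g}\big(a\cup a'\cup(g\mapsto t)\big),
\]
indexed by walks $w$ and assignments $a\in\Sigma_w$. Let $\mathcal K$ be the set of $x\in[0,1]^n$ such that $x_{U,a,j}=y_U(a)$ for all indices, $y_U|_V=y_V$ for all $V\subseteq U$ in $\cU$, and every $Y_{g,t}$ is positive semidefinite. This description has size $(N/\eta)^{O(1)}$. Both $0$ and $\mathbf 1_J$ belong to $\mathcal K$, since there each $Y_{g,t}$ has the form $uu^{\top}$.

\smallskip
\emph{Two kernels.} Fix $x\in\mathcal K$. The matrix $Y:=Y_{g,0}+Y_{g,1}$ does not depend on $g$. Keep only the indices $(w,a)$ for which $w$ is empty or $a$ is wrong at the first vertex of $w$. Let $C(w,w')$ and $C_g(w,w')$ be the sums, over the kept $a$ and $a'$, of the entries of
\[
Y\circ Y\qquad\text{and}\qquad Y_{g,0}\circ Y_{g,0}+Y_{g,1}\circ Y_{g,1},
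\]
respectively, where $\circ$ is the entrywise product. These two matrices differ by $2Y_{g,0}\circ Y_{g,1}$, so the Schur product theorem gives $0\preceq C_g\preceq C$. Thus $C_g$ and $C$ define Euclidean seminorms $|\nu|_g\le|\nu|$ on signed measures $\nu$ on walks.

We claim that, for nonempty walks $w$ and $w'$,
\begin{equation}\label{eq:entry}
\E_gC_g(w,w')\le0.95\,C(w,w'),
\end{equation}
where $g$ is uniform in $\Gamma$. Let $S:=w\cup w'$, let $b\in\Sigma_S$ be wrong at both first vertices, and define $z_B$ by \eqref{eq:cond}. Then \eqref{eq:local} holds with $\delta=0$ and $s=y_S(b)$. If $(p,\chi)$ is the first vertex of $w$, then $z_p$ is supported on values $u$ with $\chi(u)=b(p,\chi)$, all of which are wrong. Hence $\E_p\|z_p\|^2\le0.9s^2$ by Lemma~\ref{lem:round}. For any probe $g=(p,\chi)$, taking marginals from $S\cup\{p,g\}$ gives
\[
y_{S\cup g}\big(b\cup(g\mapsto t)\big)=\sum_{\chi(u)=t}z_p(u).
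\]
Two distinct field elements are separated by exactly half of the maps $\chi$. Therefore
\[
\E_g\sum_ty_{S\cup g}\big(b\cup(g\mapsto t)\big)^2=\tfrac12\big(s^2+\E_p\|z_p\|^2\big)\le0.95s^2,
\]
and summing over $b$ proves \eqref{eq:entry}.

\smallskip
\emph{Decay along the walk.} Let $\nu_j$ be the law of a stationary walk with $j\ge1$ vertices, and let $\nu_{j,g}$ be this law conditioned on ending at $g$. Put $R_j:=(\E_g|\nu_{j,g}|^2)^{1/2}$, so that $|\nu_j|\le R_j$. For $j<k$, the law $\nu_{j+1,g}$ is obtained from $\nu'_g:=\sum_{g'}P(g,g')\nu_{j,g'}$ by appending $g$. Since $C(wg,w'g)=C_g(w,w')$,
\[
|\nu_{j+1,g}|=|\nu'_g|_g\le|\nu_j|_g+|\nu'_g-\nu_j| .
\]
Take root mean squares over $g$. Because $\nu_j\ge0$, inequality \eqref{eq:entry} bounds the first term by $\sqrt{0.95}\,R_j$. The spectral bound on $P$, applied in orthonormal coordinates for $|\cdot|$, bounds the second by $R_j/100$. Hence $R_{j+1}\le0.99R_j$. Also
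\[
R_1=(\E_gW_g)^{1/2}\le\sum_ge_g\le|\Gamma|e .
\]

Let $T_j$ be the mean of $C(\emptyset,w)$ under $\nu_j$. This is the expected sum of $y_w(a)^2$ over the assignments that are wrong at the first vertex. Since $C(\emptyset,\emptyset)=\|y_g\|_1^2\le4$, the Cauchy--Schwarz inequality gives $T_j\le2|\nu_j|\le2R_j$.

From each of the $k$ positions of the walk defining $\bU$, one can go forward or backward to obtain a stationary walk with $k/2$ vertices. Passing to the marginal on this shorter walk cannot decrease the sum of squares over the assignments that are wrong at that position. Thus, by \eqref{eq:k},
\[
\E\,W_{\bU}\le kT_{k/2}\le\tfrac\eta2e .
\]
Finally, a wrong value at $p\in\Omega$ forces a wrong value at some probe $(p,\chi)$. Hence $W_U\le e_U\le2\sum_ge_g\le2|\Gamma|e$ for every $U\in\cU$. We conclude that
\[
\sum_{i\notin J}x_i^2=\sum_U\omega_UW_U\le2|\cU||\Gamma|e+\tfrac\eta2Me\le\eta Me\le\eta\sum_{i\notin J}x_i . \qedhere
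\]
\end{proof}

\section{The Computational Threshold}\label{sec:threshold}

\subsection{A Polynomial-Time Algorithm up to the Threshold}

The rate in \cite{KL} degenerates as $\rho$ approaches $\mu$, and the proximal subproblem of a weakly quasar-convex function need not be convex. We therefore give a separate upper bound. Its first ingredient is the ellipsoid method, used as for quasar-convex functions in \cite{AFSZ}.

\begin{lemma}[Relaxed Proximal Step]\label{lem:prox}
Let $h$ be a polynomial restricted to $[0,1]^n$ that is $(\rho,\gamma)$-weakly quasar-convex with respect to $\ox$. Given $h$ and rational $\rho$, $\gamma$, $z\in\R^n$ and $\xi>0$, one can compute in polynomial time $x\in[0,1]^n$ with
\[
h(x)+\tfrac\rho2\|x-z\|^2\le h(\ox)+\tfrac\rho2\|\ox-z\|^2+\xi .
\]
\end{lemma}

\begin{proof}
Let $\Phi:=h+\frac\rho2\|\cdot-z\|^2$ and $v(x):=\frac1\gamma\nabla h(x)+\rho(x-z)$. Letting $\lambda\downarrow0$ in \eqref{eq:wqc} gives $\frac1\gamma\langle\nabla h(x),\ox-x\rangle\le h(\ox)-h(x)+\frac\rho2\|x-\ox\|^2$. Equivalently,
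\begin{equation}\label{eq:cut}
\langle v(x),\ox-x\rangle\le\Phi(\ox)-\Phi(x),\qquad\forall x\in[0,1]^n .
\end{equation}
Compute from the coefficients a bound $G\ge\xi$ for $\|v\|$ on the cube. Run the central-cut ellipsoid method from a ball containing the cube. At a center outside the cube, cut with a violated bound. At a center $x$ in the cube, cut with $v(x)$; if $v(x)=0$, return $x$, which is valid by \eqref{eq:cut}.

Suppose that every feasible center has $\Phi(x)>\Phi(\ox)+\xi$. By \eqref{eq:cut}, no cut then removes a point of the cube within distance $\xi/G$ of $\ox$. These points form a set of volume at least $(\xi/(2nG))^n$. The ellipsoid has smaller volume after a number of steps polynomial in $n$ and $\ln(G/\xi)$, and its centers need only a number of digits polynomial in the same quantities \cite[Theorem~3.2.1]{GLS}. So the feasible center with the least value of $\Phi$ has the required property.
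\end{proof}

The second ingredient is a set of trial directions, of the kind used to approximate diameters in \cite{BGKKLS}. Fix an integer $1\le\ell\le n$, and split the coordinates into at most $2n/\ell$ groups of size at most $\ell$. Let $\mathcal D$ be the set of vectors of norm at most one that are supported on one group and have entries in $(2\lceil\sqrt\ell\,\rceil)^{-1}\mathbb Z$. A volume count gives $|\mathcal D|\le n2^{O(\ell)}$. Given $u\ne0$, normalize its part on the group where it has the largest norm, and round toward zero. The rounding error is at most $\frac12$, so
\begin{equation}\label{eq:net}
\max_{d\in\mathcal D}\langle d,u\rangle\ge\alpha\|u\|,\qquad\text{where }\alpha:=\frac1{2\lceil\sqrt{2n/\ell}\,\rceil}\ \text{ and }\ \frac{\ell}{32n}\le\alpha^2\le\frac14 .
\end{equation}

\begin{algorithm}[ht]
\caption{Proximal Steps from Perturbed Centers}\label{alg}
\textbf{Input:} $h$, $\rho$, $\gamma$, $\mu$ and $\ell$. Set $x^0:=0$ and $r_j:=n(1-\alpha^2/8)^j$.

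\textbf{Iterate:} For $j=0,1,2,\dots$, apply Lemma~\ref{lem:prox} with $z=x^j+\alpha r_jd$ and $\xi=\mu\alpha^2r_j^2/8$, for every $d\in\mathcal D$. Let $x^{j+1}$ be an output with the least value of $h$.
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $h\in\cW(\rho,\gamma,\mu)$ be a polynomial restricted to $[0,1]^n$, with given rational parameters satisfying $\rho\le(1+\frac{\ell}{64n})\mu$. For every $\varepsilon\in\,]0,1[$, Algorithm~\ref{alg} finds $x$ with $h(x)-h(\ox)\le\varepsilon$ in time $2^{O(\ell)}$ times a polynomial in the input size and $\ln(1/\varepsilon)$. In particular, the time is polynomial when $\ell=O(\ln n)$.
\end{proposition}

\begin{proof}
Suppose $r:=\|x^j-\ox\|\le r_j$, which holds for $j=0$. By \eqref{eq:net}, one of the trial centers satisfies
\[
\|z-\ox\|^2\le r^2-2\alpha^2r_jr+\alpha^2r_j^2\le(1-\alpha^2)r_j^2 .
\]
The last inequality holds at $r=0$ and $r=r_j$, and hence in between by convexity. Since $\rho\le(1+\alpha^2/2)\mu$, Lemma~\ref{lem:prox} gives
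\[
h(x^{j+1})-h(\ox)\le\tfrac\rho2(1-\alpha^2)r_j^2+\tfrac\mu8\alpha^2r_j^2\le\tfrac\mu2\big(1-\tfrac{\alpha^2}4\big)r_j^2\le\tfrac\mu2r_{j+1}^2 .
\]
By \eqref{eq:qg}, $\|x^{j+1}-\ox\|\le r_{j+1}$. Thus $O(n\ln(2+\mu n^2/\varepsilon))$ iterations suffice. The digit bound in the proof of Lemma~\ref{lem:prox} keeps all iterates of polynomial size.
\end{proof}

\subsection{Hardness above the Threshold and Stopping Rules}

We now combine the two sides. In the hardness statements, algorithms may be randomized with bounded error, and need only be correct on inputs from the stated class.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix rational $\rho\ge0$, $\mu>0$ and $\gamma\in\,]0,1]$, and consider the box-constrained quadratics in $\cW(\rho,\gamma,\mu)$. If $\rho\le\mu$, they can be minimized to accuracy $\varepsilon$ in time polynomial in the input size and $\ln(1/\varepsilon)$. If $\rho>\mu$, the following hold.
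\begin{itemize}
\item[$(a)$] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm decides whether $\ox=0$.
\item[$(b)$] Fix $\kappa\in\,]0,1[$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds, on every input with $\ox\ne0$, a point $x$ such that
\[
h(x)-h(\ox)\le\kappa\big(h(0)-h(\ox)\big)\qquad\text{or}\qquad\|x-\ox\|^2\le\kappa\|\ox\|^2 .
\]
\item[$(c)$] Unless the polynomial hierarchy collapses, no deterministic polynomial-time verifier accepts some certificate of polynomial length whenever $\ox=0$, and accepts none whenever $\ox\ne0$.
\end{itemize}
Assertions $(a)$--$(c)$ also hold for the polynomials $h:\R^n\to\R$ in $\cW(\rho,\gamma,\mu)$.
\end{theorem}

\begin{proof}
The case $\rho\le\mu$ is Proposition~\ref{pr`op:alg} with $\ell=1$. Let $\rho>\mu$. Choose $\varepsilon$ so small that $\rho_0:=\mu/(1-\varepsilon)$ satisfies
\[
\rho_0\le\gamma\rho+(1-\gamma)\mu\qquad\text{and}\qquad\kappa\rho_0<\mu .
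\]
Multiply either function of Theorem~\ref{thm:main} by $\rho_0/2$. The resulting $h$ is computed in polynomial time and is $\rho_0$-weakly convex. If $F$ has at most one solution, then $h$ has $\mu$-quadratic growth, so $h\in\cW(\rho,\gamma,\mu)$ by Lemma~\ref{lem:incl}. In that case $\ox=0$ exactly when $F$ is unsatisfiable.

$(a)$: This follows from the Valiant--Vazirani theorem.

$(b)$: If $F$ is unsatisfiable, then $h\ge0$. So it suffices to find a point with $h<0$ when $F$ has exactly one solution. In that case $h(\ox)\le-\frac\mu2\|\ox\|^2$ and $\|\ox\|\ge1$. The first alternative gives $h(x)\le(1-\kappa)h(\ox)<0$. Under the second, apply Lemma~\ref{lem:prox} on the cube, with parameters $(\rho_0,1)$, center $z=x$, and a fixed $\xi<\frac12(\mu-\kappa\rho_0)$. Its output $x'$ satisfies
\[
h(x')\le-\tfrac12(\mu-\kappa\rho_0)\|\ox\|^2+\xi<0 .
\]

$(c)$: Given any formula, apply the Valiant--Vazirani map polynomially many times, independently, and ask for a certificate for each resulting function. If the formula is unsatisfiable, all certificates exist. Otherwise, with high probability, one image has exactly one solution, and its function has no certificate. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy \cite{BHZ}.
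\end{proof}

\begin{remark}
On these instances, every proximal subproblem with step $\beta<1/\rho_0$ is strongly convex, so the difficulty does not lie in the proximal step. The origin is a fixed point of that step, and its residual is zero. When $F$ is unsatisfiable, the growth constant $3\rho_0/2$ exceeds $\rho_0$, and the stopping rule of \cite{KL} is right to accept the origin. Under the assumption of part $(c)$, no efficiently checkable rule can accept it on all these instances and remain sound on $\cW(\rho,\gamma,\mu)$.
\end{remark}

The ratio $\rho/\mu$ may also tend to one with the dimension.

\begin{corollary}\label{cor:window}
Fix rational $\mu>0$ and $\gamma\in\,]0,1]$. In each of the following cases, there is $c>0$ such that no polynomial-time algorithm decides whether $\ox=0$ for $h\in\cW(\rho,\gamma,\mu)$ in dimension $n$.
\begin{itemize}
\item[$(a)$] The input is a concave quadratic on a subset of the cube given by linear equations and linear matrix inequalities, $\rho\le(1+n^{-c})\mu$, and $\mathrm{NP}\ne\mathrm{RP}$.
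\item[$(b)$] The input is a box-constrained quadratic, $\rho\le(1+n^{-c/\ln\ln n})\mu$, and, for some $s>0$, no bounded-error algorithm decides satisfiability of formulas of size $N$ in time $O(2^{N^s})$.
\end{itemize}
\end{corollary}

\begin{proof}
After the scaling in the preceding proof, Lemma~\ref{lem:incl} allows $\rho=(1+2\varepsilon/\gamma)\mu$.

$(a)$: Use Theorem~\ref{thm:sdp} with $\varepsilon=1/N$. Then $n\le N^{O(1)}$, so $2\varepsilon/\gamma\le n^{-c}$ for small $c$ and large $N$.

$(b)$: By the Valiant--Vazirani theorem, the assumption persists, with a smaller $s$, for formulas with at most one solution. Use Theorem~\ref{thm:main} with $\varepsilon=2^{-\lceil N^{s/2}\rceil}$. The running time and $n$ are at most $2^{O(N^{s/2}\ln N)}$, so $\ln n/\ln\ln n=O(N^{s/2})$. Hence $2\varepsilon/\gamma\le n^{-c/\ln\ln n}$ for small $c$ and large $N$. A polynomial-time algorithm would decide $F$ in time $2^{O(N^{s/2}\ln N)}$, contrary to the assumption.
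\end{proof}

\section{Conclusion}\label{sec:concl}

Unless $\mathrm{NP}=\mathrm{RP}$, the hypothesis $\mu>\rho$ of \cite{KL,LDZ} cannot be relaxed by any constant factor for any polynomial-time method. This holds already for box-constrained quadratics with a unique minimizer and global quadratic growth. Two questions remain open. For such quadratics, we have not determined the complexity when $\rho/\mu-1$ lies between $\ln n/n$ and $n^{-c/\ln\ln n}$. Our unconstrained examples have growing degree, so the threshold for unconstrained polynomials of a fixed degree may be larger.

\end{document}
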